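# Learning from *Inexperienced* Human Feedback: the Price of Teaching in Continuous Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous dueling bandits with a user who learns her own preferences only from what the learner shows her. Her error on a duel is at most $\kappa N^{\rho-1}$, where $N$ measures her relevant experience. An *item user* learns each action separately, while a *linear user* generalizes along the directions she has seen.

For smooth, strongly concave utilities with an interior optimum, we determine the efficiency-robustness tradeoff in every dimension $d$, up to logarithms. If a learner has regret $R\ge d\sqrt T$ with a perfect user, its best possible worst-case regret is
$$R+T(\kappa\sqrt d)^{1/\rho}R^{1-1/\rho}+\mathrm{Teach},$$
capped at $T$. The teaching cost is $\kappa d^{3/2-\rho}T^\rho$ for item users. For linear users with a linear or logistic link, it is only $d(\kappa^2T)^{1/(3-2\rho)}$. Our algorithms know neither $\kappa$ nor $\rho$. The smaller cost comes from teaching polylogarithmically many directions well and recovering the others from averages over slices of a sphere. The dependence on $T$ and $R$ extends to all concave utilities on all convex bodies. No such tradeoff arises when errors decay with time alone, so the two kinds of imperfect user are not equivalent.

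## 1. Introduction

Recommender systems and generative models are often tuned by showing a person two options and recording her choice. The continuous dueling bandit of Yue and Joachims (2009) is a standard model of this process. Cheng et al. (2024) added the observation that people misjudge their preferences at first and improve later. In their model, the perceived utility difference at round $t$ is wrong by at most $\kappa t^{\rho-1}$.

People improve through experience, however, and this bound improves with time alone. Cheng et al. motivate it by a user who learns from the pairs she is shown (their Definition A.1), and they simulate that user in their experiments. They argue that the two descriptions agree when the pairs are diverse enough. But diversity costs regret. A learner with small regret shows mostly near-optimal, nearly identical actions, and so it keeps its own source of feedback ignorant.

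We therefore ask: *how much regret must a learner spend on teaching its user, and does it matter how she generalizes?*

**Our Contributions.** Write
$$\mathrm{Hide}(R)=T(\kappa\sqrt d)^{1/\rho}R^{1-1/\rho}.$$
This is the damage from errors that a learner with perfect-user regret $R$ cannot detect. For smooth, strongly concave utilities, we prove matching upper and lower bounds of order $R+\mathrm{Hide}(R)+\mathrm{Teach}$. The table gives the rates for $\kappa\ge1$, up to logarithms and capped at $T$.

| User | $\mathrm{Teach}$ | Minimax regret for known $\kappa,\rho$ |
|---|---|---|
| Item | $\kappa d^{3/2-\rho}T^\rho$ | $\kappa d^{3/2-\rho}T^\rho$ |
| Linear (Definition A.1 of Cheng et al.) | $d(\kappa^2T)^{1/(3-2\rho)}$ | $\kappa\sqrt d\,T^\rho+d(\kappa^2T)^{1/(3-2\rho)}$ |

For $\rho>1/2$ and long horizons, generalization thus saves a factor $d^{1-\rho}$. It does not reduce the price of not knowing $\rho$.

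For a linear user in fixed dimension, the bounds stated by Cheng et al. apply through her total corruption $\tilde O(T^\rho)$. For strongly concave utilities and $R=\sqrt T$, they give $\tilde O(T^{\rho+1/4})$, which is vacuous for $\rho\ge3/4$. We show that the optimal rate is $T^{3/2-1/(2\rho)}$, which is sublinear for every $\rho<1$. For concave utilities, they give $\tilde O(R+T^{1+\rho}/R)$ with $R\ge T^{3/4}$. We obtain the optimal $\tilde O(R+TR^{1-1/\rho})$ for every $R\ge\sqrt T$.

## 2. Related Work

**Learning from a Learning User:** The closest work besides Cheng et al. (2024) is Yao et al. (2022a). They treat linear utilities and a user whose confidence radius grows as $t^\gamma$, and obtain regret $\tilde O(d^2T^{1/2+\gamma})$. Yao et al. (2022b) study best-arm identification with a user who learns each of finitely many arms separately. Lu et al. (2026) study finitely many arms with a cheap proxy that improves with use and an accurate source that is always available. To our knowledge, neither the teaching cost for nonlinear utilities nor the cost of an unknown learning speed has been determined.

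**Unknown Corruption and Adaptation:** Bogunovic et al. (2021) show that an unknown corruption budget can defeat an efficient learner, because the adversary can imitate a clean instance. Our bound on undetectable errors uses this idea. Hadiji (2019) finds a polynomial cost of adapting to smoothness. Fiegel et al. (2020) adapt to an unknown bias in multi-fidelity optimization, for simple regret. Hiding an optimum in a random direction is standard in optimization with bounded errors (Risteski and Li, 2016; Loginov et al., 2026). What differs here is that accuracy is bought with regret.

**Optimization from Comparisons:** Without corruption, the benchmark for smooth, strongly concave problems is $d\sqrt T$ (Shamir, 2013; Kumagai, 2017). Repeated duels and descent along comparison signs appear in Jamieson et al. (2012) and Saha et al. (2021). Our analysis of slices is in the spirit of the sampling theorem for random subspheres of Klartag and Regev (2011). For nonsmooth utilities, we combine low-regret cutting planes (Agarwal et al., 2011) with the separation method of Lee et al. (2018).

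## 3. The Problem of Learning from an Inexperienced User

**Notation.** $\mathbb B$ is the Euclidean unit ball in $\mathbb R^d$. Implicit constants may depend on $\alpha,\beta,\ell,L,\lambda$ below, but not on $d,\kappa,\rho,R$. Tildes also hide powers of $\log(2T)$.

**Dueling Feedback and Assumptions.** In round $t\le T$, the learner shows $a_t,a_t'\in\mathcal A$ and observes $Y_t\in\{\pm1\}$, where
$$\mathbb P(Y_t=1)=\sigma\big(\mu(a_t)-\mu(a_t')+c_t\big).$$
The corruption $c_t$ may depend on $\mu$, the history and the current pair. Let $a^*$ maximize $\mu$, and put $\mathrm{gap}(a)=\mu(a^*)-\mu(a)$. We assume:

1. $\mathcal A$ is a convex body, and $\mu$ is continuous and concave with $\mathrm{gap}\le1$.
2. The function $\psi=2\sigma-1$ is known, odd and $L$-Lipschitz, with slope at least $\ell$ on $[-1,1]$. Here $0<\ell\le1\le L$.

An instance is *regular* if, in addition, $\mathcal A=\mathbb B$, $\|a^*\|\le1/2$, and $\mu$ is $\alpha$-strongly concave with $\beta$-Lipschitz gradient. The constants $\alpha\le1/4$ and $\beta\ge3/4$ are fixed and known. The *linear link* has $\psi(z)=z$ on $[-1,1]$, and the *logistic link* is $\sigma(z)=1/(1+e^{-z})$.

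**Errors that Decay with Experience.** Let $n_t(a)$ count the rounds up to $t$ in which $a$ is shown. For a fixed $\lambda>0$, let $V_t=\lambda I+\sum_{i\le t}(a_i-a_i')(a_i-a_i')^\top$.

**Definition 1 (Learning users).** *A user with parameters $\kappa\ge0$ and $\rho\in[1/2,1]$ satisfies $|c_t|\le\kappa N_t^{\rho-1}$ for all $t$. She is*

- *a clock user if $N_t=t$;*
- *an item user if $N_t=\min\{n_t(a_t),n_t(a_t')\}$;*
- *a linear user if $N_t=\|a_t-a_t'\|_{V_t^{-1}}^{-2}$.*

*A perfect user has $c_t=0$ and belongs to every type.*

Clock users and linear users are those of Definitions 1 and A.1 in Cheng et al. The latter asks for a perceived utility that obeys the bound on every pair, shown or not. This makes no difference. For $\rho<1$ and $\kappa>0$, the function $D_t(a,a')=\kappa\|a-a'\|_{V_t^{-1}}^{2-2\rho}$ is a metric. Hence $\mu\pm\min\{|c_t|,D_t(\cdot,a_t')\}$ is such a utility, and it produces the corruption $c_t$.

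A *run* is a sequence of consecutive rounds with the same pair, and its *lead* is the sum of its outcomes. For all three types, $N_t\ge i$ in the $i$-th round of a run. Put $\omega=\sqrt{6\log(2T)}$. By Azuma's inequality and a union bound over time intervals, with probability at least $1-1/T$ every run of length $n$ and utility difference $D$ satisfies
$$|\text{lead}-n\psi(D)|\le\omega\sqrt n+2L\kappa n^\rho. \tag{1}$$

**Learning goal.** The learner minimizes
$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[\sigma(\mathrm{gap}(a_t))+\sigma(\mathrm{gap}(a_t'))-1\big].$$
This lies between $\ell/2$ and $L/2$ times the expected total gap of the actions shown.

Standard gradient methods fail against item users, whatever their learning rate. For $d\ge2$, those of Yue and Joachims (2009) and Kumagai (2017) almost surely show a new action in every round on $\mathbb B$, so $N_t=1$. With $\kappa=1$, the user can perceive $-\|a\|^2/4$ under both utilities $-\|a\pm e_1/2\|^2/4$. One of the two then has linear regret.

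## 4. The Intrinsic Cost of Teaching

The quantities $\mathrm{Hide}$ and $\mathrm{Teach}$ are those of Section 1.

**Theorem 1 (Lower Bound).** *Let $\kappa\ge1$, $\rho\in[1/2,1)$, $T\ge d$ and $R\ge1$. Consider any learner, even one that knows $\kappa$ and $\rho$, whose regret on $\mu_0(a)=-\|a\|^2/4$ with a perfect user is at most $R$. For both item users and linear users, some regular instance and some user of that type give*
$$\mathrm{Reg}_T\ge\tilde\Omega\big(\min\{T,\ \mathrm{Teach}+\mathrm{Hide}(R)\}\big).$$

All the terms come from one construction. For a map $G:\mathbb B\to\mathbb R^d$, let
$$\mu_\theta(a)=-\tfrac14\|a\|^2+\langle\theta,G(a)\rangle,\qquad\theta\sim N(0,s^2I).$$
An *idealized user* perceives $\mu_{P_t\theta}$ in round $t$. The $P_t$ are orthogonal projections with increasing ranges and rank at most $d/2$, and $P_t$ is determined by the first $t$ pairs. She thus knows some components of $\theta$ exactly and replaces the others by their mean.

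**Lemma 1.** *Let $\Lambda=\sqrt{2\log(64T)}$. Against an idealized user, with probability at least $1/8$, all of the following hold:*

1. $\|\theta\|^2\le32ds^2$;
2. $|c_t|\le s\Lambda\|(I-P_t)(G(a_t)-G(a_t'))\|$ *for all $t$;*
3. $\sum_t\|a_t-2\theta\|^2\ge Tds^2/2$.

**Proof Sketch of Theorem 1.** Taking $P_t=0$ makes the user imitate a perfect user of $\mu_0$. The learner then gives her too little experience to rule this out, which yields $\mathrm{Hide}(R)$. For the item teaching cost, $P_t$ reveals the value of each action shown more than $4T/d$ times. For the linear teaching cost, it reveals the directions in which $V_t$ is large. In each case we take $s$ as large as Definition 1 permits. Appendix A has the full proofs. ∎

## 5. The Optimal Efficiency-Robustness Tradeoff

**Theorem 2 (Matching Upper Bound).** *Let $R\ge d\sqrt T$. On every regular instance, and simultaneously for all $\kappa\ge0$ and $\rho\in[1/2,1]$, Algorithm 1 achieves*
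$$\mathrm{Reg}_T\le\tilde O\big(R+\mathrm{Teach}+\mathrm{Hide}(R)\big).$$
*Its item variant does so against item users, for any link. Its linear variant does so against linear users, for the linear and logistic links.*

With $\kappa=0$ the bound is $\tilde O(R)$, so Theorems 1 and 2 match.

**Auditing.** Teaching all $d$ directions is expensive, but checking a few random ones is cheap. The learner spreads a budget $\tilde O(R)$ over all directions, and then repeats a few measurements $d$ times longer. It teaches more only if the answers disagree. A disagreement proves that the user is inaccurate enough to justify the extra cost.

**Slicing.** Narrow duels estimate a gradient with little curvature bias, but they magnify the user's error. Wide duels have the opposite defect. With a linear user, we can measure the bias of wide duels using only a small subspace that she knows well.

Fix a center $x\in\frac12\mathbb B$ and a unit vector $u$. Let $J$ be the smallest power of two that is at least $\max\{2,\log_2T\}$. Let $U\perp u$ be a subspace of dimension $32J$. Define
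$$f(z)=\tfrac12\big(\mu(x+z)-\mu(x-z)\big),\qquad F(s)=f(su),\qquad A_S(s)=\mathbb E_y\,f\big(su+\sqrt{S^2-s^2}\,y\big),$$
where $y$ is uniform on the unit sphere of $U$. The difference $F-A_S$ can be measured by duels parallel to $U$. The slice average $A_S$ is almost a polynomial, although $\mu$ has only a Lipschitz gradient.

**Lemma 2 (Slices Are Nearly Polynomial).** *Let $d\ge64J$ and $S\le1/2$, and let $(u,U)$ be uniformly random. Then $A_S=p+e$, where $p$ is a random odd polynomial of degree at most $2J$ and*
$$\mathbb E\,e(s)^2\le10\cdot2^{-J}\beta^2S^4/d\qquad\text{for }|s|\le S/2.$$

To use this, take the classical central difference rule of width $w$:
$$Q_wF=\frac Jw\sum_{j=1}^J b_jF(jw/J),\qquad b_j=\frac{2(-1)^{j+1}(J!)^2}{j\,(J-j)!\,(J+j)!}.$$
It has $|b_j|\le2/j$, and $Q_wp=p'(0)$ for odd polynomials of degree at most $2J$. Hence $Q_w-Q_{2w}$ nearly annihilates $A_{4w}$.

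At a dyadic scale $h\le1/2$, the two variants estimate $\langle\nabla\mu(x),u\rangle$ by $q(u)+\mathrm{corr}(u)$, defined as follows.

- *Item variant:* $W=h$, $q(u)=F(h)/h$ and $\mathrm{corr}(u)=0$.
- *Linear variant:* $W=1/4$, $q(u)=Q_{1/4}F$ and
$$\mathrm{corr}(u)=\sum_{w\in\mathcal W}(Q_w-Q_{2w})(F-A_{4w}),$$
where $\mathcal W$ is the set of powers of two in $[h/J,1/8]$.

If $d<64J$, the linear variant simply runs the item variant.

In both variants, $q(u)$ combines the utility differences of at most $J$ pairs within distance $W$ of $x$. The coefficients have absolute sum at most $J^2/W$. Let $\hat q_n(u)$ estimate each difference from a run of length $n$, by applying $\psi^{-1}$ to the mean outcome clipped to $\psi([-1,1])$.

> **Algorithm 1: Audited Sign Descent**
>
> **Input:** $R$. The integers $k=\Theta(\log 2T)$ and $m=\Theta(1)$ are fixed in Appendix B.4.
>
> Set $x=0$. For $h=\frac12,\frac14,\dots$ with $h^2\ge R/T$, put $\tau=h/\sqrt d$ and perform the following step $m$ times.
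>
> 1. Draw $k$ independent uniformly random orthonormal bases, and let $\mathcal U$ list their $kd$ vectors. Compute an estimate $\widehat{\mathrm{corr}}(u)$ for each (Appendix B.2; it is zero in the item variant). Set $n=\lceil(4J^2\omega/\ell)^2R/(dW^2)\rceil$.
> 2. Compute $\hat q_n(u)$ for every $u\in\mathcal U$.
> 3. Draw $k$ members of $\mathcal U$ independently and uniformly, and compute $\hat q_{dn}(u)$ for them from new runs. The *audit fails* if one of them has $|\hat q_{dn}(u)-\hat q_n(u)|>\tau$.
> 4. If the audit fails and $dnW^2\ge Th^2$, leave all loops. If it fails and $dnW^2<Th^2$, double $n$ and return to line 2.
> 5. Set $v=\frac1{k\sqrt d}\sum_{u\in\mathcal U}\mathrm{sign}\big(\hat q_n(u)+\widehat{\mathrm{corr}}(u)\big)u$. Replace $x$ by the projection of $x+hv$ onto $\frac12\mathbb B$.
>
> After the loops, show $(x,x)$ in all remaining rounds.

Appendix B proves Lemma 2 and Theorem 2. Two consequences follow.

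**Corollary 1 (Minimax Regret).** *Under the assumptions of Theorems 1 and 2, the minimax regret for known $\kappa,\rho$ is given by the table in Section 1.*

**Proof.** For the upper bound, take $R=\max\{d\sqrt T,\kappa\sqrt dT^\rho\}$. Then $\mathrm{Hide}(R)\le R$, and $\mathrm{Teach}\ge d\sqrt T$. For the lower bound, apply Theorem 1 with $R$ the larger of $1$ and the learner's worst-case regret, and use
$$\kappa\sqrt d\,T^\rho=R^{1-\rho}\,\mathrm{Hide}(R)^\rho\le R+\mathrm{Hide}(R).\qquad∎ \tag{2}$$

**Corollary 2 (Time Does Not Replace Experience).** *Fix $d$, $\kappa\ge1$ and $\rho\in(1/2,1)$, and keep the assumptions of Theorem 2. Consider learners with regret $\tilde O(\sqrt T)$ for perfect users. Their best worst-case regret is $\tilde\Theta(T^{3/2-1/(2\rho)})$ for item users and for linear users. For clock users it is $\tilde O(T^\rho)$, which is polynomially smaller.*

**Proof.** The first claim follows from the two theorems, since $\frac1{3-2\rho}<\rho<\frac32-\frac1{2\rho}$. For the second, restart the item variant at each time $2^i$, with horizon $2^i$ and $R=d2^{i/2}$. Within this block, a clock user is an item user with parameters $(\kappa2^{i(\rho-1)},1)$. Theorem 2 bounds the block's regret by $\tilde O(d2^{i/2}+\kappa\sqrt d\,2^{i\rho})$. Now sum over $i$. ∎

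The lower bound $\Omega(dT^\rho)$ stated by Cheng et al. for clock users uses an action set that shrinks with $T$, so it does not concern regular instances.

Finally, regularity is needed only for the sharp dependence on $d$.

**Theorem 3 (General Concave Utilities).** *For every convex body and every $R\ge\sqrt T$, some learner achieves*
$$\mathrm{Reg}_T\le\tilde O\big(d^{12}(R+T\kappa^{1/\rho}R^{1-1/\rho})\big)$$
*for all utilities in Assumption 1, all three user types and all $\kappa,\rho$. It uses the link only through $\ell$ and $L$.*

By Theorem 1, the dependence on $T$ and $R$ is optimal. The proof is in Appendix C.

## 6. Conclusion

When a user learns from what she is shown, her accuracy has to be bought with regret. We determined its price for a user who does not generalize and for one who generalizes linearly. Both force the same efficiency-robustness tradeoff, which clock users do not, but their teaching costs differ. The sharp dependence on $d$ remains open for nonsmooth utilities and boundary optima. It is also open whether slicing can work with an unknown link.

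## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

Generate the outcomes from independent uniform variables. Condition on these and on the learner's random seed. The $t$-th pair and $P_t$ are then functions of $P_1\theta,\dots,P_{t-1}\theta$. Orthogonal components of an isotropic Gaussian are independent. By induction, given $P_1\theta,\dots,P_t\theta$, the vector $(I-P_t)\theta$ has law $N(0,s^2(I-P_t))$.

Claim 1 fails with probability at most $1/32$, by Markov's inequality. Since $c_t=-\langle(I-P_t)\theta,G(a_t)-G(a_t')\rangle$, claim 2 fails with probability at most $2Te^{-\Lambda^2/2}=1/32$.

For claim 3, let $\bar a$ be the average of the $a_t$. Then
$$\sum_t\|a_t-2\theta\|^2\ge T\|(I-P_T)(\bar a-2\theta)\|^2=4Ts^2X.$$
Conditionally, $X$ is noncentral chi-squared with at least $d/2$ degrees of freedom. So $\mathbb EX\ge d/2$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge d/8)\ge3/16$. All three claims therefore hold with probability at least $3/16-2/32=1/8$. ∎

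### A.2 Proof of Theorem 1

The actual user plays the idealized user's corruption whenever Definition 1 allows it, and plays $0$ otherwise. The two processes agree until the first disallowed corruption.

In each case below, claim 1 makes $\mu_\theta$ regular with maximizer $2\theta$ and $\mathrm{gap}(a)\ge\|a-2\theta\|^2/8$. So if the event of Lemma 1 holds and every corruption is allowed, the total gap is $\Omega(Tds^2)$. Once such a total gap has constant probability jointly with claim 1, averaging gives a fixed regular $\mu_\theta$ with regret $\Omega(Tds^2)$.

For the first two cases, fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $h\le1$, put $G(a)=a\chi(\|a\|/h)$, so that $\|G\|\le h$. There is a universal $B\ge2$ such that $G$ is $B$-Lipschitz and the Hessian of $\langle\theta,G\rangle$ has norm at most $B\|\theta\|/h$.

Take $s=h/(24B\sqrt d)$. Claim 1 gives $\|\theta\|\le h/(4B)$. The Hessian of $\mu_\theta$ then has eigenvalues in $[-3/4,-1/4]$, and its gradient vanishes at $2\theta\in\frac h2\mathbb B$. Also $\mathrm{gap}\le\frac38(\frac32)^2<1$. So $\mu_\theta$ is regular, and $Tds^2=\Theta(Th^2)$.

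**Undetectable errors.** Let $P_t=0$. Write $x_t=a_t-a_t'$ and $S_t=\sum_{i\le t}(\|a_i\|^2+\|a_i'\|^2)$. The idealized process is that of a perfect user of $\mu_0$, so $\mathbb ES_T\le8R/\ell$. With probability at least $1/16$, the event of Lemma 1 holds together with $S_T\le128R/\ell$.

Put $M=\lambda+512R/\ell$. Then $N_t\le M/\|x_t\|^2$ for both types. For a linear user, this follows from $\|V_t\|\le\lambda+2S_T$. For an item user, one of the two actions has norm at least $\|x_t\|/2$, so it is shown at most $4S_T/\|x_t\|^2$ times. Claim 2 gives
$$|c_t|\le s\Lambda B\min\{\|x_t\|,h\}\le\Lambda h^{2\rho}\|x_t\|^{2-2\rho}/\sqrt d.$$
This is at most $\kappa N_t^{\rho-1}$ when $h^{2\rho}=\min\{1,\kappa\sqrt dM^{\rho-1}/\Lambda\}$. The regret is then $\tilde\Omega(\min\{T,\mathrm{Hide}(R)\})$.

**Teaching an item user.** Let $P_t$ project onto the span of $\{G(a):n_t(a)>4T/d\}$. Fewer than $d/2$ actions qualify. If $N_t>4T/d$, both actions qualify and $c_t=0$. Otherwise,
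$$|c_t|\le2hs\Lambda\le\Lambda h^2/\sqrt d.$$
This is allowed when $h^2=\min\{1,\kappa\sqrt d(4T/d)^{\rho-1}/\Lambda\}$. The regret is then $\tilde\Omega(\min\{T,\kappa d^{3/2-\rho}T^\rho\})$.

**Teaching a linear user.** Now let $G(a)=a$. For a small constant $c>0$, put
$$s_0=\min\{(\kappa T^{\rho-1})^{1/(3-2\rho)},d^{-1/2}\},\qquad s=cs_0/\Lambda,\qquad M=\lambda+4096Ts^2.$$
Claim 1 gives $\|2\theta\|\le1/2$, so $\mu_\theta$ is regular, with $\mathrm{gap}(a)=\|a-2\theta\|^2/4$.

Build $P_t$ by starting from $P=P_{t-1}$, where $P_0=0$. While $\|(I-P)V_t(I-P)\|>M$, add a top eigenvector of this matrix to the range of $P$, unless the rank would exceed $d/2$.

Suppose $S_t\le1024Tds^2$, so that $\mathrm{tr}(V_t-\lambda I)\le2048Tds^2$. The vectors added so far, together with any further candidate, are orthonormal. Each has $v^\top(V_t-\lambda I)v>4096Ts^2$, since $V_t$ increases with $t$. So there are fewer than $d/2$ of them, and the rank limit does not bind. Hence $\|(I-P_t)V_t^{1/2}\|^2\le M$, and
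$$\|(I-P_t)x_t\|\le\min\{2,\sqrt{M/N_t}\}\le2(M/N_t)^{1-\rho}.$$
Since $\kappa\ge1$ and $T\ge d$, we have $Ts_0^2\ge1$, and so $M=O(Ts_0^2)$. Thus $2s\Lambda M^{1-\rho}=O(c\,s_0^{3-2\rho}T^{1-\rho})\le\kappa$ for small $c$. By claim 2, $c_t$ is allowed.

It remains to consider a first round $t$ with $S_t>1024Tds^2$. The two processes show the same pairs through that round. Also, $S_t$ is at most $16T\|\theta\|^2\le512Tds^2$ plus eight times the total gap so far. That gap is therefore at least $64Tds^2$.

In either case, the regret is $\Omega(Tds^2)=\tilde\Omega(\min\{T,d(\kappa^2T)^{1/(3-2\rho)}\})$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 2

We may assume $R\le T/4$, since otherwise Theorem 2 is trivial. Every scale satisfies $h^2\ge R/T\ge d^2/R$ and $h\ge T^{-1/4}$.

### B.1 Slices and Bias

Let $g=\nabla\mu(x)$ and $r(z)=f(z)-\langle g,z\rangle$. The function $v\mapsto r(Sv)$ is odd and $\beta S^2$-Lipschitz on $\mathbb B$. For a uniform unit vector $v$, the spherical Poincaré inequality, whose constant is $1/(d-1)$, gives
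$$\mathbb E\,r(Sv)^2\le2\beta^2S^4/d. \tag{3}$$
For $d=1$ this holds directly.

**Proof of Lemma 2.** Expand $r(S\,\cdot)=\sum_jr_j$ in spherical harmonics. Only odd degrees occur. The terms with $j\le2J$, together with the linear part of $f$, form an odd polynomial of degree at most $2J$. When it is averaged over $y$, odd powers of $\sqrt{S^2-s^2}$ vanish by the symmetry $y\mapsto-y$. Its slice average $p$ is therefore an odd polynomial in $s$ of degree at most $2J$. Let $e$ be the slice average of the remainder.

We use two standard facts (Atkinson and Han, 2012, Chapter 2). First, by the Funk–Hecke formula, a uniformly rotated pair $v,v'$ of unit vectors with inner product $c$ satisfies
$$\mathbb E\,r_i(v)r_j(v')=\mathbf 1\{i=j\}\,\Pi_j(c)\,\mathbb E\,r_j(v)^2,$$
where $\Pi_j$ is the normalized Gegenbauer polynomial. Second, Laplace's formula gives
$$\Pi_j(c)=\mathbb E\big(c+\mathrm i\sqrt{1-c^2}\,\xi\big)^j,$$
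where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

Writing $e(s)^2$ as an average over independent $y,y'$, we obtain
$$\mathbb E\,e(s)^2=\sum_{j>2J}\mathbb E\,\Pi_j(c)\cdot\mathbb E\,r_j(v)^2,\qquad c=\frac{s^2}{S^2}+\Big(1-\frac{s^2}{S^2}\Big)\langle y,y'\rangle.$$
A coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $\epsilon$ in absolute value with probability at most $2e^{-n\epsilon^2/2}$. So, except with probability $4e^{-J}$, we have $|\langle y,y'\rangle|\le1/4$ and $|\xi|\le1/2$. In that case $|c|\le1/2$, and the base in Laplace's formula has squared modulus at most $1/2$. Its modulus is always at most $1$. Hence $|\mathbb E\,\Pi_j(c)|\le5\cdot2^{-J}$ for $j>2J$, and (3) completes the proof. ∎

**Lemma B.1 (Bias).** *There is a universal $C_0$ such that, in both variants,*
$$\mathbb E\big(q(u)+\mathrm{corr}(u)-\langle g,u\rangle\big)^2\le(C_0\beta\tau)^2.$$

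**Proof.** For the item variant, this is (3). For the linear variant, telescoping gives
$$q(u)+\mathrm{corr}(u)=Q_{h/J}F-\sum_{w\in\mathcal W}(Q_w-Q_{2w})A_{4w}.$$
By (3), the $L^2$ distance from the first term to $\langle g,u\rangle$ is at most
$$\frac{J^2}h\sum_{j\le J}\frac2j\cdot\frac{\sqrt2\beta}{\sqrt d}\Big(\frac{jh}{J^2}\Big)^2\le2\sqrt2\,\beta\tau.$$
The rule $Q_w-Q_{2w}$ uses points in $[0,2w]$, and its coefficients have absolute sum at most $3J^2/w$. It annihilates the polynomial in Lemma 2. So the sum over $w$ has $L^2$ norm $O(J^22^{-J/2}\beta/\sqrt d)$. This is $O(\beta\tau)$, because $J^22^{-J/4}=O(1)$ and $2^{-J/4}\le T^{-1/4}\le h$. ∎

### B.2 Measuring the Correction

**Lemma B.2.** *Let the link be linear or logistic, let $\nu$ be a distribution on pairs, and let $\eta\in(0,1)$. Suppose that $|c_t|\le\epsilon$ whenever a pair from $\nu$ is shown. For some $b=O(\log(2/\eta))$, one can estimate $\mathbb E_\nu[\mu(a)-\mu(a')]$ within $\eta+2Lb^2\epsilon$, with probability at least $1-T^{-2}$, from $O(b^3\eta^{-2}\log 2T)$ duels.*

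**Proof.** In one block, draw a pair from $\nu$ and show it $b$ times. Let $D$ be its utility difference. For the linear link, put $Z=Y_1$, whose uncorrupted mean is $D$. For the logistic link, use a truncated inverse binomial estimator (cf. DeGroot, 1959):
$$Z=\sum_{j\le b}\frac1j\big(\mathbf 1\{Y_1=\dots=Y_j=1\}-\mathbf 1\{Y_1=\dots=Y_j=-1\}\big).$$
With $p=\sigma(D)\in[1/4,3/4]$, its uncorrupted mean is $\sum_{j\le b}(p^j-(1-p)^j)/j$. This is within $3(3/4)^b$ of $\log\frac p{1-p}=D$. Choose $b$ to make this error at most $\eta/2$.

Corruption changes the conditional law of a block by at most $Lb\epsilon$ in total variation. Since $|Z|\le b$, it changes the conditional mean by at most $2Lb^2\epsilon$. Average $O(b^2\eta^{-2}\log 2T)$ blocks and apply Azuma's inequality. ∎

Line 1 of the linear variant treats each basis $u_1,\dots,u_d$ as follows. For each $i\le64J$, it shows $(u_i/2,-u_i/2)$ for $\lceil R\rceil$ rounds. It assigns to each $u_i$ a subspace $U$, spanned by the first $32J$ basis vectors if $i>32J$, and by the next $32J$ otherwise. Each $(u_i,U)$ is uniformly distributed. From then on, any pair whose difference $z$ lies in $U$ has $N_t\ge R/\|z\|^2$.

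With $\varrho=\sqrt{16w^2-s^2}$, we have
$$F(s)-A_{4w}(s)=\tfrac12\mathbb E_y[\mu(x+su)-\mu(x+su+\varrho y)]-\tfrac12\mathbb E_y[\mu(x-su)-\mu(x-su-\varrho y)].$$
These actions lie within $4w\le1/2$ of $x$, and their corruption is at most $\kappa(16w^2/R)^{1-\rho}$. Estimate each such mean by Lemma B.2 with $\eta=\tau w/(6J^3)$, and substitute the results to form $\widehat{\mathrm{corr}}(u)$. Since $|\mathcal W|\le2J$ and $w\ge h/J$,
$$|\widehat{\mathrm{corr}}(u)-\mathrm{corr}(u)|\le\tau+\tilde O(\kappa h^{1-2\rho}R^{\rho-1}). \tag{4}$$
Over all $kd$ directions, width $w$ uses $\tilde O(d^2/(h^2w^2))\le\tilde O(R/w^2)$ rounds.

### B.3 Audits

By (1), the initial value of $n$, and $h^2\ge d^2/R$, every estimate in lines 2 and 3 satisfies
$$|\hat q_n(u)-q(u)|\le\frac\tau4+\frac{2LJ^2}{\ell}\cdot\frac{\kappa n^{\rho-1}}W. \tag{5}$$

**Failed audits.** By (5), a failure implies $hW\le\tilde O(\kappa\sqrt d\,n^{\rho-1})$. In the item variant,
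$$\min\{dnh^2,Th^2\}\le(dn)^{1-\rho}T^\rho h^2\le\tilde O(\kappa d^{3/2-\rho}T^\rho).$$
In the linear variant,
$$\min\{dn,Th^2\}\le\big((dn)^{2-2\rho}\,Th^2\big)^{1/(3-2\rho)}\le\tilde O\big(d(\kappa^2T)^{1/(3-2\rho)}\big).$$
So every failed audit satisfies
$$\min\{dnW^2,Th^2\}\le\tilde O(\mathrm{Teach}). \tag{6}$$

**Passed audits.** Audit runs have length $dn\ge R/W^2$, and $W\ge h/2$. By (5), their error is at most $\tau/4+\tilde O(\kappa h^{1-2\rho}R^{\rho-1})$. Define
$$h_*^{2\rho}=\Gamma\kappa\sqrt d\,R^{\rho-1},\qquad\text{so that}\qquad Th_*^2=\tilde O(\mathrm{Hide}(R)).$$
Here $\Gamma=\tilde O(1)$ is large enough that, for $h\ge h_*$, the audit error is at most $\tau$ and the error in (4) is at most $2\tau$.

Call $u$ *inaccurate* if $|\hat q_n(u)-q(u)|>2\tau$. For $h\ge h_*$, auditing an inaccurate direction causes failure. The inaccurate set is fixed before the audit is drawn. If its fraction exceeds $\delta$, the audit misses it with probability at most $e^{-\delta k}$. Outside that event, a passed audit at $h\ge h_*$ gives
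$$|\hat q_n(u)+\widehat{\mathrm{corr}}(u)-q(u)-\mathrm{corr}(u)|\le4\tau \tag{7}$$
for all but a fraction $\delta$ of $\mathcal U$.

### B.4 Descent

Set $\gamma=\alpha/(4\beta)$, $\delta=\gamma^2/25$, and
$$k=\lceil4\delta^{-2}\log(2T)\rceil,\qquad K=\max\Big\{\frac1\gamma,\frac{5+C_0\beta/\sqrt\delta}{\alpha\delta}\Big\},\qquad m=\Big\lceil\frac{2(K+1)}\gamma\Big\rceil.$$
Always $\|v\|\le1$, so a step moves $x$ by at most $h$.

Consider a step with $h\ge h_*$ in which $z=a^*-x$ has norm at least $Kh$. Since $\nabla\mu(a^*)=0$, we have $\langle g,z\rangle\ge\alpha\|z\|^2$ and $\alpha\|z\|\le\|g\|\le\beta\|z\|$. We use two elementary bounds for a coordinate $\xi$ of a uniform unit vector in $\mathbb R^d$:
$$\mathbb P(\sqrt d|\xi|\le\delta)\le\delta,\qquad\sqrt d\,\mathbb E|\xi|\ge1/\sqrt3.$$

Call $u$ *clear* if $|\langle g,u\rangle|\ge\delta\|g\|/\sqrt d$ and the error in Lemma B.1 is at most $C_0\beta\tau/\sqrt\delta$. Each $u$ fails to be clear with probability at most $2\delta$.

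Let $v_0$ be defined like $v$, but with the signs of $\langle g,u\rangle$. By symmetry,
$$\mathbb E\langle v_0,z\rangle=\sqrt d\,\mathbb E|\xi|\,\frac{\langle g,z\rangle}{\|g\|}\ge2\gamma\|z\|.$$
Apply Hoeffding's inequality over the $k$ independent bases. With probability at least $1-T^{-2}$, at most a fraction $3\delta$ of $\mathcal U$ is not clear, and $\langle v_0,z\rangle\ge(2\gamma-\delta)\|z\|$.

By the choice of $K$, a clear direction satisfying (7) receives the correct sign. So at most a fraction $4\delta$ of the signs is wrong. Orthonormality and Jensen's inequality give $\|v-v_0\|\le4\sqrt\delta$. Hence $\langle v,z\rangle\ge\gamma\|z\|$, and
$$\|z-hv\|^2\le\|z\|^2-2\gamma h\|z\|+h^2\le(\|z\|-\gamma h/2)^2.$$
Projection does not increase the distance to $a^*$.

By induction, each scale $h\ge h_*$ starts within $2(K+1)h$ of $a^*$, stays there, and ends within $(K+1)h$. The scales below $h_*$ move $x$ by at most $2mh_*$ in total. So, throughout scale $h$,
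$$\|x-a^*\|=O(h+h_*). \tag{8}$$

### B.5 Summing the Regret

There are at most $T$ steps, audits and calls to Lemma B.2. The exceptional events thus have total probability $O(1/T)$ and contribute $O(1)$.

Outside them, (8) shows that an action within distance $w$ of $x$ has gap $O(w^2+h^2+h_*^2)$. The terms $h_*^2$ sum to $\tilde O(\mathrm{Hide}(R))$. The remaining costs of one step are as follows.

- The teaching rounds of Appendix B.2 cost $\tilde O(R)$.
- The corrections cost $\sum_w\tilde O(R/w^2)(w^2+h^2)=\tilde O(R)$, because $w\ge h/J$.
- One pass through lines 2 and 3 takes at most $2kJdn$ rounds and costs $\tilde O(dnW^2)$. The first pass costs $\tilde O(R)$. By (6) and line 4, the later passes form a geometric series with sum $\tilde O(\mathrm{Teach})$.

There are $O(\log 2T)$ steps. The final rounds cost a further $O(Th^2)$, where $h$ is the last scale. This is $O(R)$ if the loops finish, and $\tilde O(\mathrm{Teach})$ by (6) if they are left early.

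The item variant uses only (1), so its bound also holds for linear users. When $d<64J$, its teaching cost is $\tilde O(\kappa\sqrt dT^\rho)$, which is $\tilde O(R+\mathrm{Hide}(R))$ by (2). This covers the remaining case of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Notation introduced here is local, and we may assume $d\le T$. Put $Z=(\omega+1)R$ and $\Delta=(2L\kappa)^{1/\rho}R^{1-1/\rho}$. Since $2L\kappa n^\rho=R^{1-\rho}(n\Delta)^\rho\le R+n\Delta$, inequality (1) gives
$$|\text{lead}-n\psi(D)|\le Z+n\Delta. \tag{9}$$
The learner does not know $\Delta$. It uses the parameters
$$r=\frac1{20d},\qquad P=\frac{9L}{\ell r},\qquad\xi=\frac1{16d^3P^2},\qquad\zeta=\frac\xi{60d^2},\qquad M=\Big\lceil\frac{3L}{\ell\zeta}\Big\rceil=O(d^7).$$

### C.1 One Epoch

Each epoch starts with a convex body $K$, initially $\mathcal A$. Choose affine coordinates in which its centroid is $0$ and $\mathbb B\subseteq K\subseteq d\mathbb B$. Such coordinates exist by Kannan et al. (1995).

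**Finding a worse action.** For $n=1,2,4,\dots$, run each pair $(0,\pm re_i)$ for $n$ rounds. Stop at the first $n$ for which some pair $(0,y)$ has lead at least $3Z$.

Let $w=\mu(0)-\mu(y)$, and let $W\ge0$ be the largest utility difference among the $2d$ pairs. For every $n$ tried,
$$nW\le(8Z+n\Delta)/\ell,\qquad\max_K\mu-\mu(0)\le20d^{5/2}W. \tag{10}$$
The first bound is trivial for $n=1$, and otherwise follows from (9) at length $n/2$. For the second, let $a\in K$. The point $-rd^{-3/2}a$ lies in the convex hull of the $\pm re_i$, where $\mu\ge\mu(0)-W$. Concavity along the line through $0$ and $a$ gives the bound.

Call the epoch *sound* if its final $n$ satisfies $Mn\Delta\le Z$. By (9) and (10),
$$\text{if sound, }\ w\ge\frac Z{Ln}\ \text{ and }\ W\le\frac{9Lw}\ell;\qquad\text{otherwise, }\ W\le\frac{9M\Delta}\ell. \tag{11}$$

**Testing a level set.** To *test* $a$, reject it if $a\notin K$. Otherwise, run $(a,y)$ until the absolute lead reaches $2Z$ or the length reaches $Mn$. Accept if the lead is positive.

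Suppose the epoch is sound. By (9), a test can give the wrong sign only if $\ell|D|\le Z/(Mn)+\Delta\le2Z/(Mn)$. This forces $|D|<\zeta w$.

Let $Q=\{a\in K:\mu(a)\ge\mu(y)\}$, with gauge $p(a)=\inf\{t>0:a\in tQ\}$. By concavity and (11), $p(y)=1$ and $Q$ contains the $\ell_1$ ball of radius $1/P$. So $p$ is convex and $P$-Lipschitz in $\ell_1$.

For $a\in K$, concavity along rays gives $\mu(a)\ge\mu(y)+\zeta w$ if $p(a)\le1-\zeta$, and $\mu(a)\le\mu(y)-\zeta w$ if $p(a)>1+\zeta$. Thus acceptance implies $p(a)\le1+\zeta$, and rejection implies $p(a)>1-\zeta$.

Define $\hat p(z)$ by bisection on $t\in[1/2,3/2]$, testing $z/t$ until the interval has length at most $\zeta$. If $\|z-y\|_1\le1/(2P)$, then $p(z)\in[1/2,3/2]$ and $|\hat p(z)-p(z)|\le3\zeta$.

**Cutting.** Draw $\lceil2\log_2(2T)\rceil$ uniform points from $y+[-b,b]^d$, where $b=1/(4Pd)\ge\xi$. For each, use $\hat p$ to estimate
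$$S(z)=\sum_i\big[p(z+\xi e_i)+p(z-\xi e_i)-2p(z)\big].$$
Keep the point $z$ with the smallest estimate, and set $\hat g_i=(\hat p(z+\xi e_i)-\hat p(z))/\xi$. Let $v=\hat g/\|\hat g\|$, or any unit vector if $\hat g=0$. Replace $K$ by $K\cap\{a:\langle v,a\rangle\le1/(2d)\}$.

We claim that a sound epoch keeps all of $Q$, except with probability $T^{-2}$. Each summand of $S$ is nonnegative. Its integral over the $i$-th coordinate telescopes to at most $2P\xi^2$. Hence $\mathbb ES\le dP\xi^2/b=4d^2P^2\xi^2$. By Markov's inequality, except with probability $T^{-2}$ some sample has $S\le8d^2P^2\xi^2$. The chosen point then has $S(z)\le8d^2P^2\xi^2+24d\zeta$.

Let $g$ be a subgradient of $p$ at $z$. Each $g_i$ lies between the backward and forward difference quotients, so
$$\|\hat g-g\|_1\le(S(z)+6d\zeta)/\xi\le1/d.$$
By homogeneity, $\langle g,z\rangle=p(z)\ge1/2$, and $\langle g,a\rangle\le1$ on $Q$. Since $\|z\|\le2r$, we get $\|g\|\ge5d$ and $\|\hat g\|\ge4d$. For $a\in Q$, it follows that $\langle\hat g,a\rangle\le2\le\|\hat g\|/(2d)$. This proves the claim.

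Every cut, sound or not, keeps the centroid. It also removes at least a fraction $1/(2e)$ of the volume. Indeed, $K_+=K\cap\{\langle v,\cdot\rangle>0\}$ has at least a fraction $1/e$ of the volume (Grünbaum, 1960), and the cut removes $(1-\frac1{2d})K_++\frac v{2d}$.

### C.2 The Whole Algorithm

Run $E=\lceil6d\log(LT)\rceil+1$ epochs, or stop at the horizon. In any remaining rounds, show two copies of the centroid of the epoch with the largest $n$. The exceptional events contribute $O(1)$ to the regret, and we work outside them.

A sound epoch does not decrease $\max_K\mu$. By (10) and (11), any other epoch decreases it by $O(d^{5/2}M\Delta)$, because the centroid survives. The total decrease is thus at most $\epsilon=\tilde O(d^{21/2}\Delta)$.

An epoch makes $\tilde O(d)$ tests and lasts $\tilde O(dMn)$ rounds, where $n\le T$. The actions $0$ and $\pm re_i$ have gap at most $\epsilon+O(d^{5/2}W)$. A tested action has gap at most $\mathrm{gap}(y)+|D|$. By (9), a test of length $n'$ has $n'|D|\le(3Z+1+n'\Delta)/\ell$. Using the bound on $nW$ in (10), all epochs together have total gap at most
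$$2T\epsilon+\tilde O\big(E\,d^{7/2}M\,(Z+T\Delta)\big)=\tilde O\big(d^{12}(R+T\Delta)\big).$$

Finally, suppose that all $E$ epochs finish. The last body has volume less than $(LT)^{-d}\mathrm{vol}(\mathcal A)$. So some epoch removes a point $a$ of $a^*+(\mathcal A-a^*)/(LT)$, and this point has $\mathrm{gap}(a)\le1/(LT)$. If that epoch were sound, then $\mu(a)<\mu(y)$ and hence $w<1/(LT)$, contradicting (11).

Some epoch is therefore not sound, and so the epoch with the largest $n$ is not sound either. By (10) and (11), its centroid has gap $\tilde O(d^{21/2}\Delta)$. The remaining rounds thus obey the same bound. ∎
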